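# Sharp Overparameterization Thresholds for Softmax Policy Optimization in One-step and Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected reward of a softmax policy can have exponentially many local maxima, yet it has no suboptimal ones when every context-action pair has its own parameter. We locate the transition between these regimes for a linear model with $d$ Gaussian features shared by $T$ contexts and $K$ actions. For cost-sensitive classification and batch contextual bandits, the transition is sharp and occurs at $d=\frac{2}{\sqrt{27}}T\sqrt K$. Above this value, simultaneously for all rewards, the superlevel sets are connected and reach the optimal value, and there are no suboptimal local maxima. Below it, some reward creates a suboptimal strict local maximum. For Markov decision processes with $T\ge K^{1/3}$ states, the sharp threshold is $d=\frac12T\sqrt K$. Both thresholds are a vanishing fraction of the roughly $TK$ parameters needed by a tabular model or a calibrated convex surrogate.

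## 1 Introduction

Cost-sensitive classification, batch contextual bandits and reinforcement learning all lead to maximizing expected reward through a softmax. Chen et al. [1] showed that this objective can have exponentially many local maxima for a linear model, and they proposed convex surrogates in response. At the other extreme, a model with a free logit for each of the $TK$ context-action pairs has no suboptimal local maxima [2, 3]. This leaves a basic question: how many parameters does it take to remove the local maxima from the original objective?

Existing guarantees are of two kinds. The first uses a very expressive model. For example, superlevel sets are connected for tabular policies and for networks wide enough to produce arbitrary logits [4], and related guarantees hold in a wide-network limit [5]. The second ties the model to the reward, through small approximation error [2], closure under policy improvement [6], realizability [7], or preservation of the reward ordering in a single context [8, 9]. Neither covers arbitrary rewards when the logits are confined to a subspace of dimension $o(TK)$.

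In this paper we answer the question for Gaussian features, including the leading constant. In one-step problems the threshold is $\frac{2}{\sqrt{27}}T\sqrt K$. We then turn to sequential problems, where it rises to $\frac12T\sqrt K$. Between these values, the same features are free of suboptimal local maxima in every bandit problem but not in every Markov decision process (MDP).

The main tool is a lower bound on the number of positive eigenvalues of signed sums of Gaussian rank-one matrices. The closest mathematical work concerns ellipsoid fitting. Its dual asks whether a balanced sum of $N$ such matrices can be definite, and its threshold $N=d^2/4$ was recently established [10–12]. Here $N=o(d^2)$, and the issue is how few positive eigenvalues the sum can have when its coefficients form a linear dependency.

## 2 One-step Decision Making

There are $N=TK$ indices $i=(x,a)$, each with a reward $r_i$ and a feature vector $\phi_i\in\mathbb R^d$. The features are the columns of $\Phi$. As in the construction of [1], one weight vector is shared by all actions. The policy and objective are

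$$\pi_w(a|x)\propto e^{w\cdot\phi_{xa}},\qquad J(\pi)=\tfrac1T\sum_{x,a}\pi(a|x)\,r_{xa}.\tag{1}$$

Since $r$ is arbitrary, (1) includes the importance-corrected and doubly robust objectives for batch contextual bandits, with any fixed reward model.

Let $J^*$ be the maximum of $J$ over all policies. We call the objective **benign** if two properties hold:

- For every $v<J^*$, the set $\{w:J(\pi_w)>v\}$ is nonempty and connected.
- Unless $w\mapsto J(\pi_w)$ is constant, its Hessian has a positive eigenvalue at every critical point.

Throughout, the $\phi_i$ are independent $\mathcal N(0,I_d)$ vectors, and $T,K\to\infty$ with

$$\frac{d}{T\sqrt K}\to\kappa\in(0,\infty),\qquad \frac{\min(T,K)}{(\log N)^p}\to\infty\ \text{ for every }p.\tag{2}$$

The second condition holds, for example, when $T$ and $K$ are polynomially related. "With high probability" (w.h.p.) means with probability tending to one. The reward may be chosen after the features are seen.

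**Theorem 1** *(a) If $\kappa>2/\sqrt{27}$, then w.h.p. the objective (1) is benign for every $r$.*

*(b) If $\kappa<2/\sqrt{27}$, then w.h.p. there is an $r\in[-1,1]^N$ with a critical point of value $0$ and negative definite Hessian, although*

$$\sup_wJ(\pi_w)=J^*\ge\big(\tfrac23-o(1)\big)\sqrt{\log K/\log N}.$$

(**All proofs are in the appendix.**)

### 2.1 Reduction to Dependencies

A landscape can also trap at infinity, so we consider policies $\pi$ that may have zero entries. Define the tilted policy $\pi^u(a|x)\propto\pi(a|x)e^{u\cdot\phi_{xa}}$. Let $c_{xa}=\frac1T\pi(a|x)(r_{xa}-\pi_x\cdot r_x)$, so that $\sum_ac_{xa}=0$. At $u=0$, the function $J(\pi^u)$ has gradient $\Phi c$ and Hessian

$$Q(c,\nu)=H(c)-\sum_x(\nu_xg_x^\top+g_x\nu_x^\top),\tag{3}$$

where

$$H(c)=\sum_ic_i\phi_i\phi_i^\top,\qquad g_x=\sum_ac_{xa}\phi_{xa}.$$

In the one-step case, the *center* $\nu_x$ is the mean feature $\mu_x=\sum_a\pi(a|x)\phi_{xa}$.

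Call $c$ a **dependency** if $c\ne0$, $\Phi c=0$, and $\sum_ac_{xa}=0$ for all $x$.

**Proposition 2** *The objective is benign if both of the following hold.*

*(E) For every set $S$ of at most $T+1$ indices, some $b$ has $b\cdot\phi_i=1$ on $S$ and $b\cdot\phi_i<1$ elsewhere.*

*(H) There is no policy at which $c$ is a dependency and $Q(c,\nu)\preceq0$.*

Condition (E) holds w.h.p. for every $\kappa>0$, so the threshold is determined by (H).

### 2.2 Analysis

The forms $Q(c,\nu)$ and $H(c)$ agree on vectors orthogonal to all $T$ centers. Hence $Q\preceq0$ forces $H(c)$ to have at most $T$ positive eigenvalues.

**Theorem 3** *W.h.p., for every dependency $c$, the matrix $H(c)$ has at least $(4-o(1))d^2/N=(4\kappa^2-o(1))T$ positive eigenvalues.*

To see where this count comes from, spread unit positive mass over $k$ indices. Their weighted feature sum has length about $\sqrt{d/k}$. Cancelling it with the other features requires coefficients of norm $\sqrt{d/(kN)}$. These contribute a semicircular spectrum centered at $-1$ with radius $2d/\sqrt{kN}$, which stays negative only if $k>4d^2/N$. The proof shows that no other choice of coefficients does better.

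Theorem 3 gives (H) for $\kappa>1/2$. One-step problems have a smaller threshold because each center is an average of the features in its own context.

**Lemma 4** *If $\kappa>2/\sqrt{27}$, then w.h.p. $Q(c,\mu)\not\preceq0$ for every dependency $c$ and the mean features $\mu$ of every policy.*

Both of our lower bounds come from the following construction.

**Lemma 5** *Fix $\alpha,\alpha',\theta\in(0,1)$ and $\Lambda\ge0$ such that $\alpha+\alpha'\le1$ and*

$$\sigma^2:=\frac{\kappa^2}{\alpha}\Big(\frac{\theta^2}{\alpha}+\frac{(1-\theta)^2}{\alpha'}\Big)<\frac14,\qquad \Delta:=1-2\theta+2\Lambda(1-\theta)>0.\tag{4}$$

*Fix disjoint sets $X,X'$ of $\lfloor\alpha T\rfloor$ and $\lfloor\alpha'T\rfloor$ contexts. There is a constant $\eta>0$ for which the following holds w.h.p.*

*There are a dependency $c$ supported on $X\cup X'$ and a vector $\bar q$ of length $O(K^{1/4})$, with $\bar q$ depending only on the features in $X$. They satisfy $Q(c,\nu)\prec0$ whenever the matrix with columns $\nu_x-\phi_{x1}$ for $x\in X$ and $\nu_x+\Lambda\bar q$ for $x\in X'$ has operator norm at most $\eta\sqrt T$.*

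For Theorem 1(b) we take $\Lambda=0$, $\alpha=2/3$, $\alpha'=1/3$, and $\theta$ just below $1/2$. The resulting local maximum is nearly deterministic in two thirds of the contexts and nearly uniform in the rest.

## 3 Sequential Decision Making

Now let the contexts be the states of an MDP, with arbitrary transitions, initial distribution, and discount $\gamma\in[0,1)$. Let $\rho^\pi$ be the normalized discounted state occupancy and $A^\pi$ the advantage function. The objective is

$$J(\pi)=\sum_{x,a}\rho^\pi(x)\pi(a|x)r_{xa}.$$

**Theorem 6** *(a) If $\kappa>1/2$, then w.h.p. the objective is benign in every MDP on these states and actions.*

*(b) If $\kappa<1/2$ and $T\ge K^{1/3}$, then w.h.p. there is an MDP in which the uniform policy $w=0$ is a critical point with negative definite Hessian and value below $\sup_wJ(\pi_w)=J^*$.*

### 3.1 Analysis

Formula (3) and Proposition 2 remain valid with

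$$c_{xa}=\rho^\pi(x)\pi(a|x)A^\pi(x,a),\qquad \nu_x=\mu_x-\nabla_u\log\rho^{\pi^u}(x)\big|_{u=0}.\tag{5}$$

Part (a) therefore follows from Theorem 3. For part (b), we design transitions that move the centers to the positions required by Lemma 5 with large $\Lambda$. This allows $\alpha$ and $\theta$ to approach one.

### 3.2 Discussion

A convex surrogate calibrated for all reward distributions on the $T\times K$ table needs at least $T(K-1)-1$ parameters. This follows from the bound of [13], because the losses of deterministic policies have affine dimension $T(K-1)$ and all tie under uniformly random binary rewards. Expected reward thus becomes benign with a factor of order $\sqrt K$ fewer parameters than any such surrogate requires.

These results describe the landscape and give no convergence guarantee for gradient ascent. Plateaus, the other obstacle identified in [1], remain, and they can make even tabular ascent very slow [14]. The local maxima in our lower bounds use rewards adapted to the features, and their basins may be shallow.

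## 4 Conclusion

For Gaussian features, suboptimal local maxima of softmax policy optimization disappear at $\frac{2}{\sqrt{27}}T\sqrt K$ parameters in one-step problems and at $\frac12T\sqrt K$ in sequential ones. It remains open whether the same constants hold for other feature distributions, and what the sequential threshold is when there are very few states relative to actions.

# Appendix

## A Definitions

Let $L=\log N$, and let $\tilde O$ hide powers of $L$. By (2), $\tilde O(K^{-a})$ and $\tilde O(T^{-a})$ are $o(1)$ for every $a>0$. Also

$$d/T\asymp N/d\asymp\sqrt K,\qquad d^2/N\asymp T.$$

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. We write $\operatorname{tr}A_+$ for the sum of the positive eigenvalues of $A$, and $[v_x]$ for the matrix with columns $v_x$. The vector $c_S$ is $c$ with the entries outside $S$ set to zero. A set of contexts stands for all of its indices.

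Let $W(y)=\sum_iy_i(\phi_i\phi_i^\top-I)$, and let $\tilde W(y)$ be the same matrix built from an independent copy of $\Phi$. For fixed $y$, Bernstein's inequality and a net [15] give

$$\|\tilde W(y)\|\le C(\sqrt d\,\|y\|_2+d\|y\|_\infty).\tag{6}$$

This holds with probability $1-e^{-d}$, and also in every moment, with $C$ depending on the order.

The following three events hold w.h.p.

**(G1)** $\|\Phi_S^\top\Phi_S/d-I\|\le C\sqrt{|S|L/d}$ for all index sets with $|S|\le s:=\lfloor d/L^2\rfloor$.

**(G2)** $\|\Phi_X\|\le\sqrt{K|X|}+o(\sqrt N)$ for all sets $X$ of contexts.

**(G3)** $|F(W(y))-\mathbb EF(\tilde W(y))|=o(d)$, uniformly over $\|y\|_2^2\le2L^3/d$ and over the functions $F(A)=\|A\|_{(k)}$ and $F(A)=\operatorname{tr}(A-mI)_+$ with $|m|\le1$.

The first two are the usual Gaussian singular value bounds [15] with a union bound. The third is Lemma 8. Splitting any vector into blocks of $s$ entries, in order of magnitude, shows that (G1) implies

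$$|\Phi y|\le2\sqrt d\,(\|y\|_2+\|y\|_1/\sqrt s).\tag{7}$$

## B Proofs for Section 2

### Proof of (3), (5) and Proposition 2

We treat general MDPs. The one-step case is $\gamma=0$ with a uniform initial distribution. The performance difference identity [16] is

$$J(\pi')-J(\pi)=\sum_{x,a}\rho^{\pi'}(x)\pi'(a|x)A^\pi(x,a).$$

It gives

$$J(\pi^u)-J(\pi)=\sum_x\frac{\rho^{\pi^u}(x)}{\rho^\pi(x)\sum_a\pi(a|x)e^{u\cdot\phi_{xa}}}\ \sum_ac_{xa}e^{u\cdot\phi_{xa}}.\tag{8}$$

States with $\rho^\pi(x)=0$ are omitted, since tilting does not make them reachable. At $u=0$, the first factor has value $1$ and gradient $-\nu_x$. The second has value $0$ and gradient $g_x$. This proves (3) and (5). It also shows that $c=0$ makes $J(\pi^u)$ constant, so (H) gives the required property of critical points.

Fix $v<J^*$. By (E), every deterministic policy is a limit of policies $\pi_w$, so the superlevel set is nonempty. Let $U$ be one of its components, and let $R$ be the closure of $\{\pi_w:w\in U\}$.

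*The set $R$ contains a deterministic policy of value above $v$.* If $\pi_{w_n}\to\pi$, then $\pi_{w_n+tu}\to\pi^{tu}$ uniformly in $t\in[0,1]$. Hence $\pi^u\in R$ whenever $\pi\in R$ and $J(\pi^{tu})>v$ for all such $t$.

Let $\pi$ maximize $J$ on $R$. Then $u=0$ is a local maximum of $J(\pi^u)$, so $c=0$ by (H). All tilts of $\pi$ therefore lie in $R$ and have the same value. By (E), some sequence of them converges to a deterministic policy $h$.

*Switching one action.* Let $C_\epsilon(h)$ be the set of $w$ with $\pi_w(h(x)|x)>1-\epsilon$ for all $x$. This set is convex and meets $U$. For small $\epsilon$ it lies in the superlevel set, and hence in $U$.

Suppose $h'$ differs from $h$ at one state, where its action has nonnegative advantage under $h$. Every mixture of $h$ and $h'$ then has value at least $J(h)$. Take $b$ from (E) for the at most $T+1$ indices used by $h$ or $h'$. Choose $u_0\in C_\epsilon(h)$ and $u_1\in C_\epsilon(h')$.

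Adding $tb$ with $t\ge0$ keeps $u_0$ and $u_1$ in their respective sets. As $t\to\infty$, the policies on the segment from $u_0+tb$ to $u_1+tb$ converge uniformly to mixtures of $h$ and $h'$. The segment thus lies in $U$ for large $t$, and so $C_\epsilon(h')\subset U$ for small $\epsilon$.

Policy iteration with single switches leads from $h$ to a policy that is optimal at every state. Switches of zero advantage then lead to any fixed such policy $h^*$. Every component therefore contains $C_\epsilon(h^*)$ for small $\epsilon$, so there is only one component. ∎

### Proof of Theorem 3

Let $H(c)$ have $k\le4\kappa^2T$ positive eigenvalues. Lemma 10 gives

$$2\sigma-o(1)\le P\le\sqrt k\,\|c_S\|_2\le\sqrt{k/T}\,\sigma/\kappa+o(1),$$

with $\sigma$ bounded away from zero. Hence $k\ge(4\kappa^2-o(1))T$. ∎

### Proof of Lemma 4

Suppose $Q(c,\mu)\preceq0$, and write $\pi_i=\pi(a|x)$. Apply Lemma 10 with $k=T$. Let $S_*\subset S$ index the at most $T$ positive entries whose sum is $P$.

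Let $t$ be supported on $S_*$ with $\|t\|_\infty\le3$, and set $\tau_x=\sum_a\pi_{xa}t_{xa}$. Take $b$ from Lemma 7. Then

$$b\cdot\mu_x=\tau_x+O(\omega),\qquad \sum_x|b\cdot g_x|\le3+\omega\|c\|_1.$$

Since $\omega^2\|c\|_1=o(1)$, the inequality $b^\top Qb\le0$ becomes

$$\sum_ic_it_i^2\le2\,b\cdot\sum_x\tau_xg_x+o(1).$$

Applying (G1), (7) and (G2) to the three parts of $c$ gives $|\sum_x\tau_xg_x|=O(\sqrt{d/T})$. We may therefore replace $b$ by $\Phi t/d$:

$$\sum_ic_it_i^2\le\frac2d\,\Phi t\cdot\sum_x\tau_xg_x+o(1).\tag{9}$$

We apply (9) to three groups of indices.

*Indices of low probability.* Let $t$ consist of independent random signs on $S_1=\{i\in S_*:\pi_i<0.45\}$. By (G1), for $i$ in context $x$,

$$\phi_i\cdot g_x/d=c_i+O(\sqrt{L/d})\,\|c_x\|_1.$$

Averaging (9) over the signs gives $\sum_{S_1}c_i\le2\sum_{S_1}\pi_ic_i+o(1)$. Thus $S_1$ has $c$-mass $o(1)$.

*Pairs in one context.* A context contains at most two indices of $S_*\setminus S_1$. In each context with two, say $i$ and $j$, take $(t_i,t_j)=(\pi_j,-\pi_i)$. Then $\tau=0$, so these indices also have total mass $o(1)$.

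*The remaining indices.* These have mass $P-o(1)$, with one index in each context of some set $X$. Write $|X|=\alpha T$. On these indices put

$$t_i=1/\pi_i\in[1,\sqrt5],\qquad u_i=(3-t_i^2)/2,$$

and set both to zero elsewhere. Then $|u_i|\le1$ and $|u_i+t_i|=|2-(t_i-1)^2/2|\le2$.

Here $\tau$ is the indicator of $X$, so $\sum_x\tau_xg_x=-\Phi c_{X^c}$. By (G1) and (7), the parts $c_{S\cap X^c}$ and $y'_{X^c}$ contribute $o(1)$ to (9). Therefore

$$\tfrac12\sum_ic_it_i^2\le-\Phi t\cdot\Phi y''_{X^c}/d+o(1).$$

Similarly, $\Phi c=0$ gives

$$\sum_ic_iu_i=-\Phi u\cdot\Phi y''/d+o(1).$$

Add these two relations, and use (G1), (G2) and Cauchy–Schwarz:

$$\begin{aligned}\tfrac32P&\le\big(|\Phi u|\,|\Phi y''_X|+|\Phi(u+t)|\,|\Phi y''_{X^c}|\big)/d+o(1)\\&\le\sqrt{\alpha TN/d}\,\big(\sqrt\alpha\,\|y''_X\|_2+2\sqrt{1-\alpha}\,\|y''_{X^c}\|_2\big)+o(1)\\&\le\sqrt{\alpha(4-3\alpha)}\,\sigma/\kappa+o(1).\end{aligned}$$

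Now $\alpha(4-3\alpha)\le4/3$, $P\ge2\sigma-o(1)$, and $\sigma$ is bounded away from zero. It follows that $\kappa\le2/\sqrt{27}$. ∎

### Proof of Lemma 5

*The dependency.* Let $k=|X|$ and $n=\lfloor K/L^2\rfloor$. In each $x\in X$, put weight $1/k$ on action 1 and weight $-1/(kn)$ on each of $n$ other actions. Let $\bar\phi_x$ be the mean feature of those $n$ actions. Define

$$q_x=\phi_{x1}-\bar\phi_x,\qquad \bar q=\tfrac1k\sum_{x\in X}q_x.$$

W.h.p., $|\bar q|^2=(1+o(1))d/k$ and $\|[\bar\phi_x]\|=o(\sqrt T)$. Since $kn/d\to\infty$, the negative weights contribute $-I+o(1)$ to $H(c)$.

On the unused actions, apply Lemma 11 to $X$ with target $-\theta\bar q$ and to $X'$ with target $-(1-\theta)\bar q$. All these weights together form a dependency $c$. Let $y^1$ collect the first-round weights from both applications. Then $\sqrt d\|y^1\|_2\to\sigma$, with $\sigma$ as in (4).

*The quadratic form.* For $u\in\mathbb R^d$, put

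$$z_x=u\cdot q_x,\qquad\bar z=u\cdot\bar q,\qquad Z=\tfrac1k\sum_Xz_x^2,\qquad V=Z-\bar z^2.$$

First take the centers to be $q_x$ on $X$ and $-\Lambda\bar q$ on $X'$. On $X$ we have $g_x=(q_x-\theta\bar q)/k+\zeta_x$, and $\sum_{X'}g_x=-(1-\theta)\bar q$. Thus, up to an error $o(|u|^2+Z)$,

$$u^\top Qu=-|u|^2+u^\top H(y^1)u-V-\Delta\bar z^2-2\sum_Xz_x(u\cdot\zeta_x).$$

Since $\sum_X\zeta_x=0$, the last term is at most $\frac23V+\frac32k\sum_X(u\cdot\zeta_x)^2$. Hence

$$u^\top Qu\le-|u|^2+u^\top Bu-V/3-\Delta\bar z^2+o(|u|^2+Z),\tag{10}$$

where

$$B=H(y^1)+\tfrac32k\sum_X\zeta^1_x(\zeta_x^1)^\top,\qquad\|B\|=\tilde O(1).$$

*The spectrum of $B$.* Fix $\lambda\in(2\sigma,1)$. We show that $B\prec\lambda I$ on $\bar q^\perp$.

Condition on $\bar q$ and on the components along $\bar q$ of the first-round features. This fixes $y^1$. By rotation invariance, the compression of $B$ to $\bar q^\perp$ is distributed as $\sum_i\beta_i\psi_i\psi_i^\top$, with independent standard Gaussian $\psi_i\in\mathbb R^{d-1}$. The $\beta_i$ are the eigenvalues of the matrices

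$$\operatorname{diag}(y^1_x)+\tfrac32k\,\mathbf 1\{x\in X\}\,y^1_x(y_x^1)^\top.$$

For each $x\in X$, set aside the top eigenvalue. It equals $\frac32k\|y_x^1\|_2^2+O(\|y^1\|_\infty)$, which is at most $(\frac32\sigma^2+o(1))/d$.

By interlacing, the other eigenvalues have magnitude at most $\|y^1\|_\infty=\tilde O(K^{-1/4})/d$, and their squares sum to $(\sigma^2+o(1))/d$. Comparing traces shows that their sum is $O(k\|y^1\|_\infty)=o(1)$. Let $A$ be their contribution to $\sum_i\beta_i\psi_i\psi_i^\top$.

We use the following result of [17]. Let $M$ be a sum of independent centered symmetric $m\times m$ matrices, each of norm at most $R$. Put $\sigma_0^2=\|\mathbb EM^2\|$, and let $v_0^2$ be the norm of the covariance matrix of the entries of $M$. With probability at least $1-2me^{-t}$,

$$\|M\|\le2\sigma_0+C\big(\sqrt{v_0\sigma_0}\,(\log m)^{3/4}+v_0\sqrt t+R^{1/3}\sigma_0^{2/3}t^{2/3}+Rt\big).$$

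Condition on $|\psi_i|^2\le2d$ for all $i$, which changes probabilities and moments by exponentially small amounts. For $M=A-\mathbb EA$ we then have $\sigma_0\to\sigma$, $v_0=O(d^{-1/2})$ and $R=\tilde O(K^{-1/4})$. Taking $t=2L$ gives $\|A\|\le2\sigma+o(1)$.

By Lemma 9(a), the normalized trace of $(\lambda I-A)^{-1}$ tends to

$$G=\frac{\lambda-\sqrt{\lambda^2-4\sigma^2}}{2\sigma^2}<\frac1\sigma.$$

Let $\Psi$ contain the $k=o(d)$ Gaussian vectors that were set aside. They are independent of $A$, so the Hanson–Wright inequality and a net give

$$\Psi^\top(\lambda I-A)^{-1}\Psi/d=GI+o(1)$$

in operator norm. Since $\frac32\sigma^2G<1$, restoring these terms leaves the matrix below $\lambda I$. This last step is the usual subcritical perturbation argument, as in [18].

*Conclusion.* The component of $u$ along $\bar q$ has length $O(K^{-1/4})|\bar z|$. Therefore $u^\top Bu\le\lambda|u|^2+o(|u|^2+Z)$. By (10), there is a constant $\eta'>0$ with

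$$u^\top Qu\le-\eta'(|u|^2+Z).$$

Finally, $\sum_x(u\cdot g_x)^2=O((|u|^2+Z)/T)$. Changing the centers by a matrix of norm $(\eta+o(1))\sqrt T$ thus changes the form by $O(\eta)(|u|^2+Z)$. Choosing $\eta$ small completes the proof. ∎

### Proof of Theorem 1

Lemma 7 with $t=1$ on $S$ gives (E). In particular, $\sup_wJ(\pi_w)=J^*$ for every reward. Part (a) now follows from Lemma 4 and Proposition 2.

For part (b), take $\alpha=2/3$, $\alpha'=1/3$ and $\Lambda=0$. As $\theta\uparrow1/2$, the quantity $\sigma^2$ tends to $27\kappa^2/16<1/4$. So (4) holds for some $\theta<1/2$.

Let $w=2Lb$, where $b$ comes from Lemma 7 with $t=1$ on $\{(x,1):x\in X\}$. All other logits are $o(1)$. We check the centers on each set.

- On $X$, every action $a\ne1$ has probability $(1+o(1))N^{-2}$, so $|\mu_x-\phi_{x1}|=o(1)$.
- On $X'$, every action has probability $(1+o(1))/K$. The matrix of uniform feature averages has norm $O(\sqrt{d/K})$. The deviation from uniformity adds at most $o(K^{-1/2})\|\Phi\|$. Both terms are $o(\sqrt T)$.

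Lemma 5 therefore gives $Q(c,\mu)\prec0$. Set $r_{xa}=Tc_{xa}/\pi_w(a|x)$. Then $w$ has value zero, gradient zero, and Hessian $Q(c,\mu)$.

The largest rewards in magnitude come from the first-round weights on $X$. Up to a common positive factor and a factor $1+o(1)$, they equal the centered Gaussian variables $\xi_{xa}$ of Lemma 11. W.h.p. these are all at most $(1+o(1))\sqrt{2\log N}$ in magnitude, while their maxima within contexts average at least $(1-o(1))\sqrt{2\log K}$. Every other context has a nonnegative best reward. Rescaling to $[-1,1]$ gives the stated bound on $J^*$. ∎

## C Proofs for Section 3

### Proof of Theorem 6

For part (a), $Q(c,\nu)\preceq0$ would leave $H(c)$ with at most $T$ positive eigenvalues. Theorem 3 rules this out for dependencies when $\kappa>1/2$. So (H) holds in every MDP, and Proposition 2 applies.

For part (b), take

$$\alpha=1-2\epsilon,\qquad\alpha'=\epsilon,\qquad\theta=1-\epsilon,\qquad\Lambda=1/\epsilon.$$

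Then (4) holds for small fixed $\epsilon$. Let $c$ and $\bar q$ be given by Lemma 5. Make one of the remaining states absorbing, and arrange the others in a chain. Apply Lemma 11 to the chain with target $\Lambda\bar q$, obtaining weights $y$. Since $T\ge K^{1/3}$, we have $K\|y\|_\infty=\tilde O(K^{1/4}/T)\le1$.

Let $\gamma=1-N^{-3}$, and let the initial distribution be uniform on $X$ together with the first chain state. The transitions are as follows.

- In $X$, action 1 leads to the absorbing state, and all other actions stay in place.
- In a chain state $x$, action $a$ advances with probability $(1+Ky_{xa})/2$ and is otherwise absorbed. Advancing from the last chain state leads to a uniform state of $X'$.
- In $X'$, every action leads to the absorbing state.

We compute the centers at $w=0$. For $x\in X$, the occupancy is a constant multiple of $1/(1-\gamma+\gamma\pi(1|x))$. Hence

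$$\nu_x=\mu_x+\frac{\gamma/K}{1-\gamma+\gamma/K}(\phi_{x1}-\mu_x)=\phi_{x1}+o(1).$$

For $x\in X'$, the occupancy is a constant multiple of the product of the advance probabilities. The logarithm of the advance probability at a chain state $x'$ has gradient $\sum_ay_{x'a}\phi_{x'a}$. Summing over the chain gives $\nu_x=\mu_x-\Lambda\bar q$. Since $\|[\mu_x]\|=o(\sqrt T)$, Lemma 5 gives $Q(c,\nu)\prec0$.

Set $r_{xa}=Kc_{xa}/\rho^{\pi_0}(x)$. The value function of $\pi_0$ is then zero, its advantage is $r$, and (5) returns $c$. So $w=0$ is a critical point with negative definite Hessian. Some reachable state has an action of positive advantage, so $J(\pi_0)<J^*$. Condition (E) gives $\sup_wJ(\pi_w)=J^*$. ∎

## D Additional Lemmas

**Lemma 7** *On (G1), there is an $\omega=\tilde O(K^{-1/4})$ with the following property. If $|S|\le T+1$ and $t$ is supported on $S$ with $\|t\|_\infty\le3$, then some $b$ satisfies*

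$$b\cdot\phi_i=t_i\ \ (i\in S),\qquad|b\cdot\phi_i|\le\omega\ \ (i\notin S),\qquad|b-\Phi t/d|\le\omega\sqrt{T/d}.$$

*Proof:* We use the iteration of Candès and Tao [19]. Let $\epsilon=O(\sqrt{TL/d})$ be the bound in (G1) for sets of size $3(T+1)$. Let $b_0$ be the least-norm interpolant of $t$ on $S$, and let $E_0=\emptyset$.

Given $b_{n-1}$, let $E_n$ be the $T+1$ indices outside $S\cup E_{n-1}$ where $|b_{n-1}\cdot\phi_i|$ is largest. Let $b_n$ be the least-norm vector with $b_n\cdot\phi_i=0$ on $S$ and $b_n\cdot\phi_i=-b_{n-1}\cdot\phi_i$ on $E_n$. By (G1), the values prescribed on $E_n$ have norm at most $(2\epsilon)^n\|t\|_2$, and $|b_n|\le2(2\epsilon)^n\|t\|_2/\sqrt d$.

Put $b=\sum_nb_n$. At an index outside $S$, each term $b_n\cdot\phi_i$ either cancels with an adjacent term or has magnitude at most $(2\epsilon)^{n+1}\|t\|_2/\sqrt{T+1}$. Also $|b_0-\Phi t/d|=O(\epsilon\sqrt{T/d})$. The claims follow with $\omega=O(\epsilon)$. ∎

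**Lemma 8** *Event (G3) holds w.h.p.*

*Proof:* Each $F$ is 1-Lipschitz in the nuclear norm. Fix $F$ and $y$, and let $\Omega$ be the event that $|\phi_i|^2\le2d$ for all $i$.

On $\Omega$, the function $\Phi\mapsto F(W(y))$ has Lipschitz constant $2\sqrt{2d}\|y\|_2=\tilde O(1)$. By the Gaussian Poincaré inequality, its variance is at most $4d\|y\|_2^2=\tilde O(1)$. So the part of $\Omega$ where it is within $d/L$ of its mean has probability at least $1/2$. By Gaussian isoperimetry, the part of $\Omega$ where the deviation exceeds $2d/L$ has probability at most $\exp(-d^2/L^{O(1)})$.

An $N^{-3}$-net of the pairs $(y,m)$, together with all $k$, has size $e^{O(NL)}$. Since $d^2/N\asymp T$, a union bound applies. Passing from the net to all $(y,m)$ costs $o(1)$. ∎

**Lemma 9** *Let $y$ range over a deterministic sequence.*

*(a) If $d\|y\|_\infty\to0$ and $\sqrt d\|y\|_2\to\sigma$, then the spectral distribution of $\tilde W(y)$ converges to the semicircle law on $[-2\sigma,2\sigma]$, in probability and in expected moments.*

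*(b) If $\|y\|_\infty\le1/d$, $\|y\|_2\le1/\sqrt d$ and $\mathbb E\|\tilde W(y)\|_*=o(d)$, then $\sqrt d\|y\|_2\to0$.*

*Proof:* Part (a) is a weighted version of [20]. Write $A=\tilde W(y)$, and let $\Gamma=\sum_iy_i^2\tilde\phi_i\tilde\phi_i^\top$. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}A^{p+1}=\sum_{j=0}^{p-1}\mathbb E\big[\operatorname{tr}A^j\operatorname{tr}(A^{p-1-j}\Gamma)\big]+p\,\mathbb E\operatorname{tr}(A^{p-1}\Gamma).$$

By (6), $\|A\|=O(1)$ and $\|d\Gamma-\sigma^2I\|=o(1)$ in every moment. By the Poincaré inequality, $M_p=\operatorname{tr}A^p/d$ has variance $O(d^{-2})$. Therefore

$$\mathbb EM_{p+1}=\sigma^2\sum_{j=0}^{p-1}\mathbb EM_j\,\mathbb EM_{p-1-j}+o(1).$$

With $M_0=1$ and $\mathbb EM_1=0$, this is the moment recursion of the semicircle law.

For part (b), Cauchy–Schwarz and (6) give

$$d(d+1)\|y\|_2^2=\mathbb E\operatorname{tr}A^2\le(\mathbb E\|A\|_*)^{1/2}(d\,\mathbb E\|A\|^3)^{1/2}=o(d).\qquad∎$$

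**Lemma 10** *Assume (G1)–(G3). Let $c$ be a dependency for which $H(c)$ has at most $k=O(T)$ positive eigenvalues. After positive rescaling, $c=c_S+y'+y''$ with disjoint supports, and the following hold uniformly in $c$.*

1. *$|S|\le s$, $\|c_S\|_1\le1$ and $\|c\|_1=O(K^{1/4})$.*
2. *$\|y'\|_1=\tilde O(1)$ and $\|y'\|_2=\tilde O(d^{-1/2})$.*
3. *$\sigma:=\sqrt d\|y''\|_2$ is bounded away from zero and infinity.*
4. *$\sqrt T\|c_S\|_2\le\sigma/\kappa+o(1)$.*
5. *The sum $P$ of the $k$ largest positive entries of $c_S$ (all of them, if there are fewer) is at least $2\sigma-o(1)$.*

*Proof:* It suffices to argue along an arbitrary sequence of such pairs $(\Phi,c)$, passing to subsequences as needed.

*Decomposition.* Order the entries by decreasing magnitude, and rescale so that

$$\sum_{i\le d}|c_i|+\sqrt d\,\Big(\sum_{i>d}c_i^2\Big)^{1/2}=1.\tag{11}$$

The sum of $1/j$ over $d/L^3\le j\le s$ diverges. Hence some $j$ in this range has $j|c_j|=o(1)$. Let $S$ be the first $j$ indices, and let $y=c-c_S$. Then

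$$j\|y\|_\infty=o(1),\qquad\|y\|_2^2\le2L^3/d,\qquad k\le j.$$

Let $y'$ contain the entries of $y$ of magnitude above $1/(dL)$, and let $y''=y-y'$. Item 1 and the bound $\sigma\le2$ follow from (11). Item 2 follows from $\|y'\|_1\le dL\|y\|_2^2$.

By (7), $|\Phi y'|=\tilde O(1)$. Since $\Phi c_S=-\Phi y'-\Phi y''$, events (G1) and (G2) give item 4.

*The bulk of the spectrum.* Let $m=\sum_{i\in S}c_i$. Since the entries of $c$ sum to zero,

$$H(c)=H(c_S)+W(y)-mI.$$

By (G3) and (6),

$$\|W(y)-mI\|_{(2j)}\le Cj(\sqrt d\|y\|_2+d\|y\|_\infty+1)+o(d)=o(d).\tag{12}$$

The matrix $H(c_S)$ has rank at most $j$, so $W(y)-mI$ has at most $k+j\le2j$ positive eigenvalues. By (12) and (G3),

$$\mathbb E\operatorname{tr}(\tilde W(y)-mI)_+=o(d).\tag{13}$$

The function $A\mapsto\operatorname{tr}(A-mI)_+$ is convex, and $\tilde W(y')$ is centered and independent of $\tilde W(y'')$. By Jensen's inequality, (13) also holds for $y''$. Lemma 9(a) then gives $m\ge2\sigma-o(1)$.

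*The positive mass.* Suppose $c_S$ has $p>k$ positive entries. By (G1) and Ostrowski's congruence theorem, the $\ell$th largest eigenvalue of $H(c_S)$ is $(1+o(1))d$ times the $\ell$th largest of these entries, for each $\ell\le p$. Lidskii's inequality and (12) give

$$\sum_{\ell=k+1}^p\lambda_\ell(H(c_S))\le\sum_{\ell=k+1}^p\lambda_\ell(H(c))+o(d)\le o(d).$$

So the total positive mass of $c_S$ is $P+o(1)$, which is also true when $p\le k$. Hence $m\le P+o(1)$, proving item 5. It also follows that $\|c_S\|_1=2P-m+o(1)$.

*Nondegeneracy.* Suppose $\sigma\to0$. Item 4 gives $P\to0$, and hence $m\to0$ and $\|c_S\|_1\to0$. Since $\mathbb E\operatorname{tr}\tilde W(y)=0$, equation (13) gives $\mathbb E\|\tilde W(y)\|_*=o(d)$.

By convexity, this expectation cannot increase when entries of $y$ are deleted or averaged over permutations. Keeping only the entries of rank above $d$ and applying Lemma 9(b) shows that the second term of (11) tends to zero.

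Next keep the entries of $y$ of one sign and of rank at most $d$, with total magnitude $a$. Average them over $d$ coordinates. The resulting vector has entries of magnitude $a/d$ and norm $a/\sqrt d$, so Lemma 9(b) gives $a\to0$. Thus the left side of (11) tends to zero, a contradiction. This proves item 3. ∎

**Lemma 11** *Take $k\asymp T$ contexts, each with $(1-o(1))K$ actions whose features are independent of a target vector $v$ with $|v|=O(K^{1/4})$. W.h.p. there are weights $y$ on these actions such that*

$$\sum_ay_{xa}=0,\qquad\sum_ay_{xa}\phi_{xa}=v/k+\zeta_x,\qquad\sum_x\zeta_x=0.$$

*They are close to first-round weights $y^1$, which sum to zero in each context and depend only on $v$ and the feature components along $v$. Let $\zeta_x^1$ be the component of $\sum_ay^1_{xa}\phi_{xa}$ orthogonal to $v$. Then:*

1. *$\|y^1_x\|_2^2=(1+o(1))|v|^2/(k^2K)$, $\|y^1\|_\infty=\tilde O(K^{1/4}/N)$, and $\|y-y^1\|_\infty=\tilde O(1/N)$.*
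2. *$\|H(y^1)\|=\tilde O(1)$ and $\|H(y-y^1)\|=o(1)$.*
3. *$k\sum_x\zeta_x\zeta_x^\top\preceq k\sum_x\zeta_x^1(\zeta_x^1)^\top+o(1)I\preceq O(1)I$.*

*Proof:* We first describe one round. It uses a target $v'$ and $n\ge\lfloor K/L^2\rfloor$ fresh actions in each context. Let $e=v'/|v'|$, and let $\xi_{xa}$ be $e\cdot\phi_{xa}$ minus its mean over these actions. Assign the weights

$$\hat y_{xa}=\frac{|v'|\,\xi_{xa}}{k\|\xi_x\|_2^2}.$$

They sum to zero in each context, and $\sum_a\hat y_{xa}\phi_{xa}=v'/k+\hat\zeta_x$. Given the components along $e$, the $\hat\zeta_x$ are independent Gaussian vectors in $e^\perp$ with covariance $\|\hat y_x\|_2^2I$.

Put $\sigma'=|v'|\sqrt{d/(kn)}$. With probability at least $1-N^{-2}$,

$$\|\xi_x\|_2^2=(1+o(1))n,\quad\|\hat y\|_\infty=\tilde O(|v'|/N),\quad\Big|\sum_x\hat\zeta_x\Big|\le2\sigma',\quad\|[\hat\zeta_x]\|\le\frac{2\sigma'}{\sqrt k}.$$

With the same probability, $\|H(\hat y)\|=\tilde O(\sigma')$, as we check block by block.

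- The block on $e^\perp$ is bounded by (6).
- The off-diagonal block is a Gaussian vector of length $\tilde O(\sqrt d\|\hat y\|_2)$.
- The entry along $e$ is $\tilde O(|v'|/\sqrt K)$, because the empirical covariance of $e\cdot\phi$ and $(e\cdot\phi)^2$ is $\tilde O(K^{-1/2})$ in each context.

Now reserve $\lceil12L\rceil$ batches of $\lfloor K/L^2\rfloor$ actions in each context. Run the first round on all the other actions with target $v$, producing $y^1$. Run one further round on each reserved batch, with the previous residual $-\sum_x\hat\zeta_x$ as its target.

The first residual is $O(1)$, and each later round shrinks it by a factor $\tilde O(K^{-1/4})$. The last residual is below $N^{-10}$. Remove it with the least-norm weights that sum to zero in each context. These have norm at most $N^{-10}$, since the centered feature matrix has $d$th singular value at least one w.h.p.

Summing the bounds over the rounds gives items 1 and 2. Up to the negligible final correction, $\zeta_x$ is the sum over rounds of $\hat\zeta_x$ minus its average over contexts. This centering can only decrease $\sum_x(u\cdot\hat\zeta_x)^2$, and the later rounds have total $\sigma'=o(1)$. This gives item 3. ∎
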